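# Sparse Recovery at the Speed of Conjugate Gradients: Sharp Complexity for Least Squares with a Convex Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient (CG) method is fast when only a few singular values of a matrix are very large or very small. We show that this speed is still attainable when an arbitrary convex regularizer, such as the $\ell_1$ norm, is added to the least-squares objective. For given bounds on the $j$th smallest and $j$th largest singular values, we determine the optimal number of gradient evaluations up to an absolute constant. The answer is given by a scalar differential equation, and it matches the worst-case iteration count of CG on the unregularized problem. We also give a proximal CG method that needs no spectral information, reduces to CG without a regularizer, and is optimal up to one logarithmic factor.

## 1 Introduction

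Sparse recovery seeks a vector $x\in\mathbb R^N$ with few nonzero entries from noisy measurements $b\approx Ax$. A standard model is
$$\min_x\ F(x)=\lambda f(x)+g(x),\qquad g(x)=\tfrac12\|Ax-b\|^2,\tag{1}$$
where $\lambda>0$ and $f$ is a regularizer such as $\|\cdot\|_1$. We allow any closed proper convex $f$.

For $f=0$, the CG method [11] adapts to the singular values of $A$. The guarantees of proximal methods such as FISTA [3] depend only on the extreme ones. Hu, Lou, Wang, Yan, Yang and Ye [12] sought to bring the speed of CG to (1) by inserting Fletcher–Reeves momentum into forward-backward splitting. Their evidence for the regularized problem is experimental. Their theorem treats $f=0$ and involves the conditioning of the computed residuals. This leaves a basic question: how much of the speed of CG is available for (1) at all?

To make the question precise, fix numbers
$$0<\alpha_1\le\dots\le\alpha_N,\qquad \beta_1\ge\dots\ge\beta_N\ge2\alpha_N.$$
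Let $\mathcal A$ be the class of matrices with $N$ columns whose $j$th smallest singular value is at least $\alpha_j$ and whose $j$th largest is at most $\beta_j$, for every $j$. Singular values here are the $N$ square roots of the eigenvalues of $H=A^{\mathsf T}A$. Such bounds suit sparse recovery because, unlike interior spectral gaps, they survive restriction to a subset of the columns. Underdetermined systems are treated in Section 3.5.

A method knows $f$, $\lambda$ and a starting point $x_0\in\operatorname{dom}f$. It learns about $A$ and $b$ only by evaluating $\nabla g$, and its cost is the number of evaluations. It must return an *$\epsilon$-solution*, meaning a point $x$ with
$$F(x)-\min F\le\epsilon\,(F(x_0)-\min F).$$
We assume $\gamma:=\log(1/\epsilon)\ge1$. Let $n(t)=\#\{j:\alpha_j<t\}$, and let $Y$ be the continuous, piecewise smooth solution of
$$tY'(t)=\min\{n(t),Y(t)\},\qquad Y(t)=\gamma\quad(0<t\le\alpha_1).\tag{2}$$
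Then $Y(t)$ is nondecreasing and $Y(t)/t$ is nonincreasing. Set
$$K=\min\Big\{N,\ \min_{1\le j\le N}\big(j+Y(\beta_j)\big)\Big\}.\tag{3}$$

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ such that the following hold for every class $\mathcal A$ and every $\epsilon\in(0,1/e]$.*

1. *A deterministic method finds an $\epsilon$-solution with at most $C_0K$ gradient evaluations, for all $A\in\mathcal A$, all $b$ and $x_0$, and every closed proper convex $f$.*
2. *Every deterministic method needs at least $c_0K$ evaluations on some instance with $A\in\mathcal A$. This holds for $f=0$ and for $f=\|\cdot\|_1$.*
3. *For $f=0$, the worst-case iteration count of CG on $\mathcal A$ lies between $c_0K$ and $C_0K$.*

Thus a convex regularizer costs at most a constant factor. The two branches of (2) correspond to two ways of crossing a range of scales. Momentum multiplies the work by the ratio of the scales. Storing search directions instead adds, for each singular value already passed, the logarithm of that ratio. An optimal method takes the cheaper option at every scale.

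For example, suppose that all singular values lie in $[\alpha,L]$ and at most $j\ge1$ of them lie below $\mu$, where $\alpha\le\mu\le L/2$. For large $N$, solving (2) gives
$$K\asymp\frac L\mu\Big(\gamma+j\log\Big(1+\frac{\gamma\mu}{j\alpha}\Big)\Big).\tag{4}$$
The usual accelerated bound is $\gamma L/\alpha$. For fixed $j$, the dependence on $1/\alpha$ drops from linear to logarithmic.

Several earlier methods bring CG ideas to (1). Lu and Chen [15] and Solntsev, Nocedal and Byrd [18] run CG on faces of the $\ell_1$ problem and prove finite convergence results. Chen and Yang [7] add conjugate momentum to a proximal gradient method. Closer to our setting, Karmarkar, O'Carroll and Sidford [13] obtain Schatten-norm query bounds for composite bilinear problems by charging failed steps to large singular directions. Our treatment of large singular values follows the same principle. Ouyang [17] uses a learned low-rank Hessian model to accelerate quadratic minimization over an $\ell_1$ ball. The main new points here are the treatment of *small* singular values under an arbitrary regularizer and the sharp formula (3), which appears to be new even for $f=0$.

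Our results count gradient evaluations in exact arithmetic. The methods store past vectors and solve auxiliary convex problems built from those vectors and $f$. This auxiliary work is not counted.

Section 2 proves the lower bound for a quadratic function. Section 3 constructs the two methods and applies them to sparse recovery. Section 4 concludes.

## 2 Minimizing a quadratic function

In this section $f=0$ and $x_0=0$. Up to a constant, $g(x)=\frac12x^{\mathsf T}Hx-c^{\mathsf T}x$.

### 2.1 Literature review

The $k$th CG iterate minimizes $g$ over $\mathcal K_k=\operatorname{span}\{c,Hc,\dots,H^{k-1}c\}$. Greenbaum [9] showed that its relative objective gap, maximized over $c\ne0$, equals
$$\min_{\deg P\le k,\ P(0)=1}\ \max_i P(\lambda_i(H))^2.\tag{5}$$
Axelsson and Lindskog [1] estimated this quantity for spectra with isolated eigenvalues. A large one costs one extra iteration, whereas a small one causes a delay that grows logarithmically as it approaches zero. Beckermann and Kuijlaars [5] used logarithmic potentials to describe CG asymptotically for a limiting eigenvalue distribution. Dereziński, Epperly and Meyer [8] proved lower bounds for randomized linear solvers in terms of the condition number and the number of large outliers.

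A lower bound for CG extends to all deterministic methods by the rotation argument of Nemirovski and Yudin [16], which we recall.

**Lemma 1.** *Suppose a deterministic method using $k$ gradients finds an $\epsilon$-solution of the instance $(QHQ^{\mathsf T},c)$ for every orthogonal $Q$ with $Qc=c$. Then CG finds an $\epsilon$-solution of $(H,c)$ within $2k+2$ steps.*

*Proof.* We may assume $\dim\mathcal K_{2k+2}=2k+2$, since otherwise CG has terminated. Count the output as query $k+1$. Starting from $Q_0=I$, we construct $Q_i$ so that, on the corresponding instance, query $r$ lies in $Q_i\mathcal K_{2r}$ for all $r\le i$.

Let $x$ be query $i$ on the instance given by $Q_{i-1}$. Choose an orthogonal $O$ that fixes $\mathcal K_{2i-1}$ pointwise and satisfies $O^{\mathsf T}Q_{i-1}^{\mathsf T}x\in\mathcal K_{2i}$. Put $Q_i=Q_{i-1}O$. The earlier answers are unchanged because $H\mathcal K_{2i-2}\subset\mathcal K_{2i-1}$. The output therefore lies in $Q_{k+1}\mathcal K_{2k+2}$, where it cannot beat the rotated CG iterate. ∎

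### 2.2 A lower bound

**Theorem 2.** *For some $A\in\mathcal A$ and some $c$, CG needs at least $K/256$ steps to find an $\epsilon$-solution.*

*Proof.* We place the singular values at quantiles of
$$\nu(t)=\frac1t\int_0^t\min\{n(u),Y(u)\}\,du.$$
The integrand is bounded, nondecreasing, zero on $(0,\alpha_1]$, and at most $\gamma u/\alpha_1$. Hence $\nu$ is continuous and nondecreasing, and
$$\nu(t)<n(t),\qquad \nu(t)\le\frac\gamma2\sqrt{t^2/\alpha_1^2-1}\qquad(t>\alpha_1).\tag{6}$$

*Step 1: a potential estimate.* Put $\phi_t(u)=\log|1-t^2/u^2|$. We claim that
$$\int_0^\infty\phi_t\,d\nu\ge-2\gamma\qquad(t>0).\tag{7}$$
By scaling, take $t=1$. Define
$$\Lambda(u)=\log\Big|\frac{1+u}{1-u}\Big|,\qquad\psi(u)=2-u\Lambda(u),\qquad\Psi(u)=u+\tfrac12(1-u^2)\Lambda(u).$$
Direct integration gives $\phi_1(u)-u\int_u^\infty\phi_1(v)v^{-2}dv=\psi(u)$. By (2) and Fubini's theorem, the integral in (7) equals $\int_{\alpha_1}^\infty Y'\psi\,du$.

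We have $\Psi'=\psi\le2$ and $\Psi(0)=\Psi(\infty)=0$. Since $\Lambda(u)\ge2\min\{u,1/u\}$, we also have
$$\Psi-u\psi=\tfrac12(1+u^2)\Lambda-u\ge0.$$
Write $Y=u\rho$, so that $\rho'\le0$. Integration by parts yields
$$\int_{\alpha_1}^\infty Y'\psi\,du=-\rho(\alpha_1)\Psi(\alpha_1)-\int_{\alpha_1}^\infty\rho'\,(\Psi-u\psi)\,du\ge-2\gamma.$$

*Step 2: the matrix.* Let $m=\lfloor K/32\rfloor$. We may assume $m\ge2$, because CG needs at least one step. By (3), $Y(\beta_m)\ge K/2$. On $(\beta_m/2,\beta_m]$ we thus have $Y\ge K/4$ and $n=N\ge K$. Therefore $\nu(\beta_m)\ge K/8\ge4m$, and we can choose
$$\alpha_1=t_1<t_2<\dots<t_m\le\beta_m,\qquad\nu(t_i)=4i-7\quad(i\ge2).$$
For $i\ge2$, (6) gives $n(t_i)>i-1$, so $t_i>\alpha_i$. Hence $A=\operatorname{diag}(t_1,\dots,t_m,\alpha_N,\dots,\alpha_N)$ belongs to $\mathcal A$.

*Step 3: interpolation.* Let $L_i$ be the Lagrange basis polynomials for the nodes $t_1^2,\dots,t_m^2$. Fix $i\ge2$ and write $\phi=\phi_{t_i}$, so that $-\log|L_i(0)|=\sum_{j\ne i}\phi(t_j)$. The function $\phi$ decreases on $(0,t_i)$, and it is negative and increasing on $(t_i,\infty)$. Consequently $\phi(t_1)\ge\int_{t_1}^{t_2}\phi\,d\nu$, and
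$$\phi(t_j)\ge\frac14\int_{t_j}^{t_{j+1}}\phi\,d\nu\quad(2\le j<i),\qquad\phi(t_j)\ge\frac14\int_{t_{j-1}}^{t_j}\phi\,d\nu\quad(j>i).$$
Summing and using (7) gives $-\log|L_i(0)|\ge\frac34\phi(t_1)-\gamma/2$. By (6), $e^{\phi(t_1)}\ge(2(i-1)/\gamma)^2$. Thus
$$\sum_{i\ge2}|L_i(0)|\le e^{\gamma/2}(\gamma/2)^{3/2}\sum_{r\ge1}r^{-3/2}\le e^{\gamma/2}\gamma^{3/2}.$$
Since $\sum_iL_i(0)=1$, we obtain $\sum_i|L_i(0)|\le1+2e^{\gamma/2}\gamma^{3/2}<e^{2\gamma}$.

Suppose CG succeeds in $k$ steps for every $c$. By (5), some $P$ of degree at most $k$ has $P(0)=1$ and $P(t_i^2)^2\le e^{-\gamma}$ for all $i$. If $4k<m$, interpolating $P^4$ gives $1\le e^{-2\gamma}\sum_i|L_i(0)|<1$. Hence $k\ge m/4\ge K/256$. ∎

Every successful method needs at least one gradient. Lemma 1 and Theorem 2 therefore prove part 2 of Theorem 1 for $f=0$, with $c_0=1/1024$, and the lower bound in part 3.

## 3 Minimizing the sum of a quadratic and a convex function

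Translate so that $x_0=0$. Once $\nabla g(0)$ is known, each product with $H$ costs one gradient. Write $\|x\|_B^2=x^{\mathsf T}Bx$. Every function $G$ below has the form
$$G(x)=h(x)+\tfrac12\|x\|_H^2,$$
where $h$ is known, closed, convex and finite at $0$. Up to a constant, $F$ has this form. We call $G$ *$B$-convex* if $G-\frac12\|\cdot\|_B^2$ is convex.

### 3.1 A conjugate proximal step

We maintain a growing subspace $V$ on which the action of $H$ is known. Let $P_V$ and $\Pi_V$ be the Euclidean and $H$-orthogonal projectors onto $V$. Both are computable without further products, and so is the model
$$G_V(x)=h(x)+\tfrac12\|\Pi_Vx\|_H^2=G(x)-\tfrac12\|x-\Pi_Vx\|_H^2.\tag{8}$$
The model is convex, increases with $V$, lies below $G$, and equals $G$ on $V$.

A *conjugate step* with parameter $\sigma>0$ is
$$\begin{cases}\hat x=\arg\min_x\ G_V(x)+\frac\sigma2\operatorname{dist}(x,V)^2,\\ d=\hat x-P_V\hat x,\qquad p=\hat x-\Pi_V\hat x,\\ \theta=\|Hp\|^2/\|p\|_H^2,\\ V\leftarrow V+\operatorname{span}\{p,Hp\}.\end{cases}\tag{9}$$
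The minimization problem is strongly convex. The step costs two products, $Hp$ and $H^2p$. Its optimality condition is $-\sigma d\in\partial G_V(\hat x)$. If $p=0$, then $d=0$ and $\hat x$ minimizes $G$, so we stop without computing $\theta$.

For $G=F$ the optimality condition reads
$$\hat x=\operatorname{prox}_{\lambda f/\sigma}\big(P_V\hat x-\sigma^{-1}\nabla g(\Pi_V\hat x)\big).$$
As in [12], this is an extrapolated forward-backward step. Here the extrapolation is determined by orthogonality and conjugacy to $V$. It can also be viewed as a proximal quasi-Newton step [4] with a block BFGS matrix.

**Lemma 2.** *Each step with $p\ne0$ satisfies $\|p\|_H^2\le\theta\|d\|^2$. Over any sequence of steps along which $V$ grows, and for any $s>0$, the number of values $\theta>s^2$ is at most the number of singular values of $A$ above $s$. The analogous bound holds below $s$. The function $G$ may change between steps.*

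*Proof.* Since $Hp\perp V$ and $p-d\in V$, we have $\|p\|_H^2=d^{\mathsf T}Hp\le\|d\|\|Hp\|$. Squaring gives the first claim.

A later direction $p'$ is $H$-orthogonal to both $p$ and $Hp$. The normalized vectors $H^{1/2}p$ are therefore orthonormal, and in this basis the compression of $H$ to their span is diagonal with entries $\theta$. Cauchy interlacing gives the counts. ∎

### 3.2 The cost of small singular values

For $B\succ0$, let $n_B(u)$ count the eigenvalues of $B$ below $u^2$, and put
$$S_B(t)=\sum_i\log_+\frac{t^2}{\lambda_i(B)}=2\int_0^tn_B(u)\frac{du}u.$$
If $A\in\mathcal A$ and $B\succeq H$, then $n_B\le n$.

Call a pair of subspaces $U\subset U'$ a *$t$-descent* for $G$ if, with $D=\min_UG-\min_{U'}G$,
$$\min_{U'}G-G(x)\le\tfrac19\big(D+t\sqrt D\,\operatorname{dist}(x,U)\big)\qquad\text{for all }x.\tag{10}$$
The next lemma shows that successive decrements shrink geometrically, apart from a total loss controlled by $S_B(t)$. This loss is paid only once, even when the objective changes. The argument is in the spirit of the determinant potential of Byrd and Nocedal [6].

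**Lemma 3.** *For $i=1,\dots,m$, let $G_i$ be $B$-convex and let $U_i\subset U_i'\subset U_i''$ be subspaces. Assume that $(U_i,U_i')$ is a $t$-descent for $G_i$ with decrement $D_i>0$, and that $U_i''\subset U_{i+2}$ for $i\le m-2$. Put $D_i'=\min_{U_i'}G_i-\min_{U_i''}G_i$. Then*
$$\prod_{i=1}^m\frac{D_i'}{D_i}\le3^{-m}e^{2S_B(t)}.$$

*Proof.* Let $z_i$ and $z_i''$ minimize $G_i$ over $U_i$ and $U_i''$, and put $v_i=z_i''-z_i\ne0$. By $B$-convexity, $\|v_i\|_B^2\le2(D_i+D_i')$. Define
$$w_i=\max\{1,\ t^2\operatorname{dist}(v_i,U_i)^2/\|v_i\|_B^2\}.$$
Taking $x=z_i''$ in (10) shows that $r=D_i'/D_i$ satisfies
$$r\le\tfrac19\big(1+\sqrt{2w_i(1+r)}\big).$$
If $r\le1$, then $r\le w_i/3$. If $r>1$, then $r\le\frac13\sqrt{w_ir}$, so $r\le w_i/9$. It remains to bound $\prod_iw_i$.

Let $I$ consist of the indices of one parity with $w_i>1$, and let $Z$ have columns $v_i$, $i\in I$. All columns preceding $v_i$ lie in $U_i$. Gram–Schmidt and Hadamard's inequality give
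$$\det Z^{\mathsf T}Z\ge\prod_{i\in I}\operatorname{dist}(v_i,U_i)^2>0,\qquad\det Z^{\mathsf T}BZ\le\prod_{i\in I}\|v_i\|_B^2.$$
By interlacing, $\det Z^{\mathsf T}BZ/\det Z^{\mathsf T}Z$ is at least the product of the $|I|$ smallest eigenvalues of $B$. Hence $\prod_{i\in I}w_i\le e^{S_B(t)}$. Multiply the bounds for the two parities. ∎

In particular, if $U_0\subset\dots\subset U_m$ are successive $t$-descents for $F$, then
$$\min_{U_m}F-\min F\le3^{-m}e^{2S_H(t)}\,(F(0)-\min F).\tag{11}$$
Indeed, if some decrement vanishes, (10) shows that the minimum has been reached. Otherwise apply Lemma 3 to consecutive triples, with $U_{m+1}=\mathbb R^N$, and the product telescopes.

### 3.3 Proximal conjugate gradient

Start from $V_0=\{0\}$ and any $\sigma_0>0$. At iteration $k$, apply (9) to $F$ with parameter $\sigma_k$, and set $\sigma_{k+1}=\theta_k$. This is a Barzilai–Borwein choice [2]. The $k$th iterate is $z_k=\arg\min_{V_k}F$.

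The dimension grows at every step, so the method terminates within $N$ iterations. For $f=0$, the optimality condition is $\sigma_kd_k=c-H\Pi_{V_k}\hat x_k$. Induction then gives $V_k=\mathcal K_{2k}$, so $z_k$ is exactly CG iterate $2k$.

**Theorem 3.** *Let $0<\mu\le L$, and suppose that at most $j$ singular values of $A$ lie outside $[\mu,L]$. For every closed proper convex $f$, proximal CG finds an $\epsilon$-solution within*
$$1+4j+2\lceil18L/\mu\rceil\,\lceil\gamma+2S_H(\mu)\rceil\tag{12}$$
*iterations. On every class $\mathcal A$, it uses $O(K\log(2K))$ gradients.*

*Proof.* Assume that the method has not terminated. Put $\delta_k=F(z_k)-F(z_{k+1})$ and $e_k=F(z_k)-F_{V_k}(\hat x_k)$. The subgradient inequality at $\hat x_k$ gives
$$F(x)\ge F(z_k)-e_k+\sigma_k\|d_k\|^2-\sigma_kd_k^{\mathsf T}x.\tag{13}$$
Taking $x=z_k$ shows that $e_k\ge\sigma_k\|d_k\|^2$. For $\tau\in[0,1]$, convexity, (8) and Lemma 2 give
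$$F(z_k+\tau(\hat x_k-z_k))\le F(z_k)-\tau e_k+\tfrac12\tau^2\theta_k\|d_k\|^2.$$
The point on the left lies in $V_{k+1}$. Choosing $\tau=\min\{1,\sigma_k/\theta_k\}$ gives $\delta_k\ge\tau e_k/2$, and therefore
$$e_k\le2\max\{1,\theta_k/\sigma_k\}\,\delta_k,\qquad\|\sigma_kd_k\|^2\le2\max\{\sigma_k,\theta_k\}\,\delta_k.\tag{14}$$

Call step $k$ *regular* if $\sigma_k,\theta_k\le L^2$ and $\theta_k/\sigma_k\le L/\mu$. Consider a block of steps from $V_k$ to $V_l$ that contains $T=\lceil18L/\mu\rceil$ regular steps and has total decrement $D$. Its vectors $d_i$ are orthogonal to each other and to $V_k$. As in the conjugate gradient argument of [16], we average (13) over the regular steps. By (14),
$$F(z_l)-F(x)\le\frac{2L}{\mu T}D+\frac{L\sqrt{2D}}T\operatorname{dist}(x,V_k).$$
The block is thus a $\mu$-descent.

If $\theta_{2i-2},\theta_{2i-1},\theta_{2i}$ all lie in $[\mu^2,L^2]$, then one of the steps $2i-1,2i$ is regular. By Lemma 2, this condition fails for at most $2j$ values of $i$. Hence $1+4j+2mT$ iterations contain $m$ successive blocks, and (11) proves (12).

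For the last claim, call $t$ *light* if $n(t)\le Y(t)$. Since $n$ is nondecreasing and left-continuous, the light points form a closed subset of $(0,\infty)$ containing $\alpha_1$. For $t\ge\alpha_1$, let $t^\flat$ be the largest light point not exceeding $t$. By (2),
$$Y(t)/t=Y(t^\flat)/t^\flat.\tag{15}$$
If $K=N$, use finite termination. Otherwise let $j$ attain (3), and take $L=\beta_j$ and $\mu=\beta_j^\flat$. At most $j+Y(\mu)\le K$ singular values lie outside $[\mu,L]$.

The light points contribute at most $Y(\mu)$ to $\int_0^\mu n\,du/u$. On the remaining points, $du/u=d\log Y$ and $n\le Y(\mu)$. Thus $S_H(\mu)\le2Y(\mu)(1+\log K)$. Since $(L/\mu)Y(\mu)=Y(\beta_j)\le K$, the claim follows from (12). ∎

Bound (12) is an estimate of Axelsson–Lindskog type, now valid for every convex regularizer. It is not always sharp. In example (4), take $\gamma=1$, $r=\mu/\alpha$ large, and $j\approx r/\log r$. The best choice of interval in (12) then exceeds $K$ by a factor of order $\log r/\log\log r$. We next remove this loss.

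### 3.4 A multilevel method

The optimal method nests momentum loops and subspace loops. They communicate through a single kind of subproblem.

A *request* $(G,\mathcal U,s)$ consists of a function $G$, an affine subspace $\mathcal U$, and a *strength* $s>0$. To fulfil it means to enlarge $V$ until $\mathcal U\subset V$ and
$$\min_VG\le G_V(x)+\tfrac{s^2}2\operatorname{dist}(x,\mathcal U)^2\qquad\text{for all }x.\tag{16}$$
Its *answer* is $\arg\min_VG$.

Any request can be fulfilled *directly*. First enlarge $V$ to contain $\mathcal U$. Then take conjugate steps with $\sigma=s^2$ until $p=0$ or $\theta\le s^2$. At the last step, Lemma 2 gives $G(\hat x)\le G_V(\hat x)+\frac{s^2}2\|d\|^2$. The definition of $\hat x$ and the monotonicity of the model now give (16).

**Lemma 4.** *Let $U$ be a linear subspace, let $z'$ answer $(G,U,s)$, and put $D=\min_UG-G(z')$. Then*
$$G(z')-G_V(x)\le s\sqrt{2D}\,\operatorname{dist}(x,U)\qquad\text{for all }x.\tag{17}$$
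*In particular, $(U,U+\operatorname{span}\{z'\})$ is a $13s$-descent.*

*Proof.* Let $z=\arg\min_UG$ and $r=\operatorname{dist}(x,U)$. Applying (16) at $z+\tau(x-z)$, for $0<\tau\le1$, gives
$$G(z')-G_V(x)\le\frac{1-\tau}\tau D+\frac{\tau s^2r^2}2.$$
Take $\tau=1$ if $sr\le\sqrt{2D}$. Otherwise take $\tau=\sqrt{2D}/(sr)$, or let $\tau\to0$ if $D=0$. The last claim follows from $G_V\le G$ and $9\sqrt2<13$. ∎

The momentum loop is the accelerated proximal point argument [3, 10], applied in a seminorm. Its use as an outer loop follows Catalyst [14].

**Lemma 5.** *Let $U$ be a linear subspace and $s\ge s_0$. A request $(G,U,s_0)$ can be fulfilled through at most $2s/s_0$ requests of the form $(G,y+U,s)$.*

*Proof.* Write $|x|_U=\operatorname{dist}(x,U)$. Put $T=\lfloor2s/s_0\rfloor$, $\tau_i=2/(i+1)$ and $x_0=v_0=0$. For $i=1,\dots,T$, perform
$$\begin{cases}y_i=(1-\tau_i)x_{i-1}+\tau_iv_{i-1},\\ x_i=\text{the answer to }(G,y_i+U,s),\\ \hat x_i=\arg\min_x\ G_V(x)+\frac{s^2}2|x-y_i|_U^2,\\ v_i=v_{i-1}+(\hat x_i-y_i)/\tau_i.\end{cases}$$
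The third line is a strongly convex problem because $U\subset V$ by then.

Let $\bar G$ be the final model. It dominates the earlier models and agrees with $G$ at every $x_i$. By (16) and the optimality of $\hat x_i$,
$$G(x_i)\le\bar G(x')+\tfrac{s^2}2\big(|x'-y_i|_U^2-|x'-\hat x_i|_U^2\big)\qquad\text{for all }x'.$$
Fix $x\in\operatorname{dom}G$, take $x'=(1-\tau_i)x_{i-1}+\tau_ix$, and put $E_i=G(x_i)-\bar G(x)$. Then
$$E_i\le(1-\tau_i)E_{i-1}+\tfrac12s^2\tau_i^2\big(|x-v_{i-1}|_U^2-|x-v_i|_U^2\big).$$
If some $E_i$ is negative, (16) already holds at $x$. Otherwise divide by $\tau_i^2$ and telescope, using $\tau_1=1$ and $(1-\tau_i)/\tau_i^2\le1/\tau_{i-1}^2$. This gives $E_T\le2s^2|x|_U^2/(T+1)^2\le\frac12s_0^2|x|_U^2$. ∎

A *scheme of scale $t$ and size $R$* is a deterministic procedure that finds an $\epsilon$-solution by issuing requests, and makes no products itself. For every $A\in\mathcal A$, however the requests are fulfilled, each run must satisfy three conditions.

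- It issues at most $R$ requests, each of the form $(G,U,t/13)$ with $U$ linear.
- The subspaces $U$ together span a space $W$ of dimension at most $R$.
- All the functions $G$ are $B$-convex for one matrix $B\succeq H$ with $S_B(t)\le R$.

The objects $W$ and $B$ may depend on the run. They are used only in the analysis.

At every scale $t$ there is a *basic scheme* of size
$$\Big\lceil\gamma+4\int_0^tn(u)\frac{du}u\Big\rceil.\tag{18}$$
It starts from $U=\{0\}$, issues $(F,U,t/13)$ this many times, and adds each answer to $U$. Lemma 4 and (11) show that the last answer is an $\epsilon$-solution. The three conditions hold with $B=H$.

**Lemma 6.** *Let $t_0\le q\le t$. From a scheme of scale $t_0$ and size $R$, one obtains a scheme of scale $t$ and size*
$$18R\,\frac q{t_0}\Big(1+\log\frac tq\Big)+12n(q)+4\int_q^tn(u)\frac{du}u.\tag{19}$$

*Proof.* Put $s=q/13$, $s'=t/13$ and $m=2Rq/t_0$. Lemma 5 replaces the requests of the given scheme by at most $m$ requests $(G,\mathcal U,s)$, where $\mathcal U=y+U$ and $U\subset W$. We fulfil each of them by a loop of requests of strength $s'$. All loops share one growing subspace $X$, initially $\{0\}$.

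*The loop.* Put $\rho(x)=\operatorname{dist}(x,\mathcal U)$ and $G'=G+\frac{s^2}4\rho^2$. Let $X_0=X+\operatorname{span}\mathcal U$. For $i=0,1,\dots$, let $z_{i+1}$ answer $(G',X_i,s')$, and set $X_{i+1}=X_i+\operatorname{span}\{z_{i+1}\}$. Then $z_i$ minimizes $G'$ over $X_i$ for $i\ge1$. Put $D_i=G'(z_i)-G'(z_{i+1})$. Stop at the first $i\ge1$ with
$$D_i\le\tfrac14(q/t)^4D_1,\tag{20}$$
and set $X=X_{i+1}$. The loop terminates by Lemmas 3 and 4 with $B=H$.

*Correctness.* The first request of the loop gives
$$D_1\le G'(z_1)-G'(z_{i+1})\le\tfrac12s'^2\rho(z_{i+1})^2.$$
At the stopping time, (17) and (20) therefore give, for every $x$,
$$\begin{aligned}G_V(x)+\tfrac{s^2}2\rho(x)^2&\ge G'(z_{i+1})-s'\sqrt{2D_i}\,\rho(x)+\tfrac{s^2}4\rho(x)^2\\&\ge G'(z_{i+1})-2(s'/s)^2D_i\\&\ge G'(z_{i+1})-\tfrac{s^2}4\rho(z_{i+1})^2=G(z_{i+1}).\end{aligned}$$
Thus $(G,\mathcal U,s)$ is fulfilled.

*Curvature.* Every $G'$ is $B'$-convex for
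$$B'=B+\tfrac{s^2}2(I-P_W).$$
We have $n_{B'}\le n_B\le n$. In addition, $n_{B'}(u)\le R$ for $u\le q/19$, since $q/19<s/\sqrt2$. Cover $(0,t]$ by the ranges $u\le t_0$, $t_0<u\le q/19$, $q/19<u\le q$ and $q<u\le t$. Writing $J=\int_q^tn\,du/u$, we get
$$S_{B'}(t)\le R+2R\log(q/t_0)+6n(q)+2J\le m+6n(q)+2J.\tag{21}$$

*Counting.* From a loop that stops at $i$, take the triples $(X_r,X_{r+1},X_{r+2})$ with $1\le r\le i-2$. The loop issues at most three more requests than it supplies triples. If it supplies any, the product of their decrement ratios is $D_{i-1}/D_1>\frac14(q/t)^4$.

Apply Lemma 3 to the triples of all loops, in order. Their number is at most $m\log(4t^4/q^4)+2S_{B'}(t)$. The total number of requests is therefore at most
$$m\big(5+4\log(t/q)\big)+2S_{B'}(t).$$
The final dimension of $X$ exceeds this by at most $R+m$. By (21), the request count, this dimension and $S_{B'}(t)$ are all bounded by (19). ∎

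Each use of Lemma 6 loses a constant factor. The scales can be chosen so that these losses do not accumulate.

**Lemma 7.** *Let $\eta=1/36$ and $C_1=24+32\eta^{-2}$. For every light $t\ge\alpha_1$, there is a scheme of scale $t$ and size $C_1Y(t)$.*

*Proof.* Let $q$ be the largest point of $[\alpha_1,t]$ satisfying
$$Y(q)\big(1+\log(t/q)\big)\le\eta Y(t).\tag{22}$$
If there is none, put $q=\alpha_1$. We first show that
$$\int_q^tn(u)\frac{du}u\le4\eta^{-2}Y(t).\tag{23}$$

Suppose $u\in(q,t]$ is not light. Let $u'\le t$ be the next light point, and put $r=u'/u$. On $[u,u')$ we have $n>Y$, so $Y(u')=rY(u)$ and $n(u')=Y(u')$. Hence $\min\{n,Y\}\ge Y(u')$ on $[u',t]$, which gives $Y(t)\ge Y(u')(1+\log(t/u'))$. Since $u$ violates (22),
$$\eta Y(t)<Y(u)\big(1+\log(t/u)\big)\le\frac{1+\log r}r\,Y(t)\le\frac2{\sqrt r}\,Y(t).$$
Thus $n(u)\le rY(u)\le4\eta^{-2}Y(u)$. It follows that $n\le4\eta^{-2}\min\{n,Y\}$ throughout $(q,t]$. Integrating (2) proves (23).

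If no point satisfies (22), then (18) and (23) show that the basic scheme has size at most $(2+16\eta^{-2})Y(t)$.

Otherwise $q\le\eta t$, because $Y(u)/u$ is nonincreasing. By induction on $\lfloor\log_2(t/\alpha_1)\rfloor$, there is a scheme of scale $t_0=q^\flat$ and size $C_1Y(t_0)$. Apply Lemma 6. By (15), (22), (23) and $n(q)\le n(t)\le Y(t)$, the new size is at most
$$(18C_1\eta+12+16\eta^{-2})\,Y(t)=C_1Y(t).\qquad∎$$

*Proof of Theorem 1, parts 1 and 3.* If $K=N$, recover $H$ from $N$ products and solve (1).

Otherwise let $j$ attain (3), and take the scheme of Lemma 7 at scale $t_0=\beta_j^\flat$. Its size is $R=C_1Y(t_0)$. By Lemma 5 and (15), its requests can be replaced by at most
$$m=26R\beta_j/t_0=26C_1Y(\beta_j)$$
requests of strength $\beta_j$. Fulfil these directly.

Including all their affine subspaces in $V$ costs at most $R+m$ products. By Lemma 2, fewer than $j$ conjugate steps in the entire run have $\theta>\beta_j^2$. Every other step completes a request. The number of gradients is thus at most
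$$1+R+m+2(m+j)=O(K).$$
This proves part 1. Applying Lemma 1 to this method gives the upper bound in part 3. ∎

### 3.5 $\ell_1$ and $\ell_1-\ell_2$ minimization

*Proof of Theorem 1, part 2, for $f=\|\cdot\|_1$.* Take the instance $(H,c)$ of Theorem 2, with $c$ scaled so that $\|c\|\le\alpha_1^2$. Start at $x_0=\mathbf 1$, and choose $b$ so that $\nabla g(x_0)=-\lambda\mathbf 1-c$. Then
$$F(x_0+v)-F(x_0)\ge\tfrac12v^{\mathsf T}Hv-c^{\mathsf T}v,$$
with equality for $\|v\|\le1$. Since $\|H^{-1}c\|\le1$, the two sides have the same minimum. An $\epsilon$-solution of the $\ell_1$ problem therefore gives one of the quadratic problem.

The two gradient oracles differ by a known vector, and the same construction works for every $QHQ^{\mathsf T}$. Lemma 1 and Theorem 2 complete the proof. ∎

The upper bound did not use $\beta_N\ge2\alpha_N$, and it extends to underdetermined systems.

**Corollary 1.** *Let $\alpha_1=0$ and $s>0$. Compute $K_s$ from (2) and (3) with $\gamma=1$ and the bounds $\sqrt{\alpha_j^2+s^2}$ and $\sqrt{\beta_j^2+s^2}$. With $O(K_s)$ gradients, one finds $x$ such that*
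$$F(x)\le F(z)+s^2\|z-x_0\|^2\qquad\text{for all }z.$$

*Proof.* Take $x_0=0$, replace $F$ by $F_s=F+\frac{s^2}2\|\cdot\|^2$, and replace $H$ by $H+s^2I$. The single request $(F_s,\{0\},s/13)$ achieves the stated goal. For this goal it is a scheme of scale $s$ and size $1$.

In the proof of Lemma 7, replace the basic scheme by the result of applying Lemma 6 to this one, with $q=t_0=s$. Since $Y(t)\ge1+\log(t/s)$, its size is at most $(30+16\eta^{-2})Y(t)\le C_1Y(t)$. The rest of the argument is unchanged. ∎

The standard FISTA bound for this task has order $1+\beta_1/s$, whereas $K_s\le j+1+\beta_j/s$ for every $j$.

The nonconvex regularizer $\|x\|_1-\|x\|_2$ considered in [12] can be handled by repeatedly linearizing its concave part. Each resulting subproblem has the form (1), so our upper bounds apply to it. They give no guarantee of global optimality for the nonconvex problem.

## 4 Conclusion

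Under two-sided bounds on the singular values, least squares with any convex regularizer has the same gradient complexity as unregularized CG, up to an absolute constant. Equation (2) determines that complexity, and a multilevel method attains it. A simpler proximal CG method comes within a logarithmic factor without knowing the bounds.

The constants have not been optimized, and the fixed-step iteration of [12] is not analyzed here. It remains open whether the logarithm can be removed without spectral information, how much of the stored subspace is necessary, and whether the lower bound holds for randomized methods.
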